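# Many Heads Delay the One-Third Scaling Law: Exponent $1/(2^D+1)$ in a Toy Model of Deep Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A single softmax that learns a peaked target has a loss that decays as $\tau^{-1/3}$ in training time $\tau$. This exponent has been proposed to survive any number of softmaxes, and hence to govern large language models. We determine the whole loss curve, up to factors independent of $N$, in a teacher–student model with $D$ residual attention layers of $N$ heads each. The model has Gaussian keys, orthonormal values, normalized head outputs and a hard-attention teacher. Each head has one query–key matrix, trained from zero by population gradient flow. With squared error, the loss is of order $\tau^{-1/(2^D+1)}$ until time $N^{2+2^{1-D}}$, and only afterwards decays as $\tau^{-1/3}$. Up to a constant fraction of that time, the growth exponent of the logits halves from each layer to the next. The underlying lower bound on the loss holds for all weights, even with arbitrary computation between the student's attention layers. In this model the one-third law is therefore correct at every fixed size, but the limit of many heads has an exponent exponentially small in depth.

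## 1 Introduction

The loss of large language models (LLMs) falls as a power of the amount of training (Kaplan et al., 2020; Hoffmann et al., 2022). Many theories trace the exponent to power laws in the data. A newer theory traces it to the softmax. To fit a peaked target, the logits must keep growing, and the resulting dynamics give the exponent $1/3$ (Liu et al., 2026a; Kühn et al., 2026).

That derivation concerns one softmax, whereas an LLM contains hundreds or thousands. Liu, Kangaslahti and Gore (2026b) addressed this difference. They proved that one aligned softmax has a loss inversely proportional to its logit scale, for a broad class of losses. They then argued, without proof, that the contributions of several softmaxes add at leading order. Their toy experiments use two softmaxes, and their LLM measurements point to attention as the source of the power law. The link between the two settings depends on the following question.

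> **Question:** What is the training exponent when many attention heads concentrate at once and feed one another?

We answer it in a model with any depth and any number of heads. The additive argument predicts the correct exponent at the very end of training. Before that, the interaction between layers dominates and produces a different power law. This earlier phase lasts until the first layer's logit scale reaches the number of heads.

> **Contributions** (all for the task and teacher of Section 2)
>
> - We give matching upper and lower bounds on the loss under gradient flow from zero, for all $\tau\ge1$ and all $N$. With squared error, the exponent changes from $1/(2^D+1)$ to $1/3$. Alignment with the teacher is proved rather than assumed.
> - We determine the logit growth of every layer, up to a constant fraction of the crossover time.
> - We prove a lower bound in terms of logit size. It allows any weights, value matrices, normalizations and feed-forward blocks around the same attention heads.

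Section 2 defines the model, Section 3 explains the mechanism, and Section 4 treats other students. Sections 5 and 6 cover earlier work and limitations. Appendix A contains the formal statements and complete proofs.

## 2 Toy model

We stack many attention heads in the spirit of the GH-III model of Liu et al. (2026b). As in that model, only the state of the querying token is updated. There are $D\ge1$ layers, $N\ge1$ heads per layer and $d\ge2$ context tokens. The hidden dimension is any $m\ge DNd+1$.

An input consists of a state $h_0\in\mathbb R^m$ and, for each layer $\ell$, head $i$ and token $j$, a key $k_{\ell ij}$ and a value $\xi_{\ell ij}$ in $\mathbb R^m$. The state $h_0$ and all the values form a uniformly random orthonormal family. The keys are i.i.d. standard Gaussian vectors, independent of that family.

Each head has a trainable query–key matrix $W_{\ell i}\in\mathbb R^{m\times m}$. For a fixed branch weight $\gamma\in(0,1)$, the student computes

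$$
\begin{gathered}
q_{\ell i}=\mathrm{Softmax}\big((k_{\ell ij}^\top W_{\ell i}h_{\ell-1})_{j\le d}\big),\qquad
o_{\ell i}=\sum_j q_{\ell ij}\,\xi_{\ell ij},\\
h_\ell=\sqrt{1-\gamma}\,h_{\ell-1}+\sqrt{\frac{\gamma}{N}}\sum_{i}\frac{o_{\ell i}}{\|o_{\ell i}\|}.
\end{gathered}\tag{1}
$$

Every $h_\ell$ is a unit vector. The teacher has the same form, with fixed orthogonal matrices $W^*_{\ell i}$ and hard attention: each head selects the token $j^*$ with the largest logit. This is the zero-temperature teacher used to derive the one-third law. We denote its states by $h^*_\ell$.

The error at layer $\ell$ and the loss are

$$
v_\ell=\tfrac12\|h_\ell-h_\ell^*\|^2,\qquad L=\mathbb E\,[v_D^{\nu}],\qquad 0<\nu\le1. \tag{2}
$$

The case $\nu=1$ is the mean squared error (MSE) between hidden states. All matrices start at zero and follow

$$
\frac{\mathrm dW_{\ell i}}{\mathrm d\tau}=-mN\,\nabla_{W_{\ell i}}L. \tag{3}
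$$

The factor $mN$ only sets the unit of time. It makes the one-layer MSE curve independent of $m$ and $N$.

Following Liu et al. (2026b), we call the logit standard deviation $\beta_\ell$ of layer $\ell$ its **coldness**. We write $X\asymp Y$ if $X/Y$ lies between positive constants that depend only on $(D,d,\gamma,\nu)$.

> **Result 1: The loss curve (Theorem 1 with $\nu=1$).** For the model (1), trained on MSE by the flow (3) from zero,
>
> $$L(\tau)\asymp\begin{cases}\tau^{-1/(2^D+1)}, & 1\le\tau\le N^{2+2^{1-D}},\\[2pt] N^{\frac23(1-2^{1-D})}\,\tau^{-1/3}, & \tau\ge N^{2+2^{1-D}}.\end{cases}$$

For $D=1,2,3,4$, the first exponent is $1/3,\ 1/5,\ 1/9,\ 1/17$. For $D\ge2$, the exponent therefore depends on whether $\tau$ or $N$ is sent to infinity first.

## 3 Toy model analysis

This section describes the mechanism informally, mostly for MSE.

Consider a head of coldness $\beta$ whose input has error $v$. It makes an error of order one in two situations. Its top two logits may be too close for the softmax to separate, which has probability about $1/\beta$. Or the input error may swap their order, which has probability about $\sqrt v$.

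If $\beta_1\ll N$, a typical input leaves many first-layer heads undecided. Averaging over heads gives

$$
v_\ell\approx \frac1{\beta_\ell}+\sqrt{v_{\ell-1}}. \tag{4}
$$

Each layer takes the square root of the error it receives, so the first layer contributes $\beta_1^{-a}$ to the loss, where $a=2^{1-D}$. Gradient flow then gives $\dot\beta_1\approx\beta_1^{-1-a}$ and $L\approx\tau^{-a/(2+a)}=\tau^{-1/(2^D+1)}$.

If $\beta_1\gg N$, only a fraction $N/\beta_1$ of inputs leave any first-layer head undecided. Such a head creates an error $1/N$, which the later layers amplify to $N^{-a}$. The loss is about $N^{1-a}/\beta_1$, and the exponent $1/3$ returns.

The later layers do not keep pace with the first. Once a head's input is uncertain at scale $\sqrt v$, raising its coldness far beyond $1/\sqrt v$ increases the loss. This gives $\beta_\ell\approx\sqrt{\beta_{\ell-1}}$.

> **Result 2: Logit exponents halve with each layer (Theorem 2 with $\nu=1$).** In the setting of Result 1, from time $1$ up to a constant fraction of the crossover time,
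>
> $$1+\beta_\ell\asymp\tau^{2^{D-\ell}/(2^D+1)}.$$

The first phase also depends on the loss function. For general $\nu$, its exponent is $\nu/(2^D+\nu)$. After the crossover the exponent is $1/3$ for every $\nu$.

The proof cannot rely on (4), because the errors stop concentrating near the crossover. It instead treats $(v_\ell)$ as a Markov chain and bounds the derivatives of the expected final loss uniformly in $N$.

## 4 Other students

One might expect a feed-forward block to repair an error before the next layer amplifies it. For this task it cannot. We pair each input with an equally likely one on which the student's heads have so far returned the same vectors, but the teacher's state is different.

> **Result 3: A lower bound for all weights (informal Theorem 3).** Keep the task, the teacher and the $D\times N$ softmax heads. Let the student form its queries and its output by arbitrary functions of $h_0$ and earlier head outputs. Its MSE is at least a constant times
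>
> $$\min\{(1+\beta_1)^{-a},\;N^{1-a}(1+\beta_1)^{-1}\},\qquad a=2^{1-D}.$$

This bound makes no reference to the optimizer. For example, if the first-layer coldness grows as $\tau^{1/3}$, then the loss is at least of order $\tau^{-a/3}$ while $\beta_1\le N$.

When first-layer queries are linear in their weights, gradient flow from a start with bounded loss and coldness cannot beat the exponent of Result 1 uniformly in $N$ (Corollary 1). Separate query and key matrices, started aligned and sufficiently cold, change the two MSE exponents to $1/(2^{D-1}+1)$ and $1/2$ (Corollary 2).

## 5 Related works

Liu et al. (2026a) derived the one-third law for one softmax. Kühn et al. (2026) developed its boundary-layer description under online SGD, and Lee et al. (2026) compared optimizers in the single-layer setting. Rastegar (2026) bounded the difference between soft and hard routing by the probability of near ties. The term $1/\beta$ in (4) is the effect identified in these works. The closest work is Liu et al. (2026b). Their theorem is consistent with ours, and our late phase proves their predicted exponent for our model.

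The square-root term in (4) is also known for threshold units. It appears in the arc-cosine kernel of Cho and Saul (2009), and iterating such correlation maps is standard in signal propagation (Poole et al., 2016). Di Lillo et al. (2025) proved that the regularity index of infinitely wide random Heaviside networks decays geometrically with depth. These results concern kernels and untrained networks. We add the training dynamics, the crossover at finite width, and the lower bound for general students.

Other accounts obtain the exponent from spectra or task frequencies (Michaud et al., 2023; Bordelon et al., 2024). In deep linear networks, depth can improve time scaling (Watanabe et al., 2026). Our data contain no power law, and depth slows training.

## 6 Discussion

Every head of our model has the two properties that Liu et al. (2026b) checked in LLMs: a peaked target and a positive density of near ties. These properties therefore do not imply a one-third law that is uniform in the number of heads. In our model the law begins when a typical input leaves about one first-layer head undecided.

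We do not claim that LLMs have exponent $1/(2^D+1)$. Their reported exponents are near $1/3$. If concentrating attention explains those exponents, something must suppress the amplification found here. Perhaps few heads make consequential sharp choices, or such heads rarely feed one another. Both possibilities can be measured.

The model is idealized. Keys are independent across heads, values are orthonormal, and the context is not updated. Our upper bounds require population gradient flow and a symmetric initialization, and we do not prove stability under gradient noise. The constants depend on $D$, so the results describe fixed depth. We report no experiments.

## Appendix A: Theory

### A.1 Formal statements

Positive constants $c,C$ may change from line to line. They depend only on $(D,d,\gamma,\nu)$, unless a subscript shows a further dependence. Put

$$
a_\ell=\nu2^{\ell-D},\qquad a=a_1,\qquad T_\ell=\frac1{1+\beta_\ell},\qquad \psi_\ell=T_\ell\Big(T_\ell+\frac1N\Big)^{a_\ell-1},
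$$

$$
B(\tau)=\min\{\tau^{1/(2+a)},\,(N^{1-a}\tau)^{1/3}\}.
$$

**Theorem 1 (Loss curve).** *In the model of Section 2, the flow (3) from zero has a unique global solution. It has the form $W_{\ell i}=\beta_\ell W^*_{\ell i}$ with $\beta_\ell\ge0$. For all $N\ge1$ and $\tau\ge1$,*

$$
1+\beta_1(\tau)\asymp B(\tau),\qquad
L(\tau)\asymp\min\big\{\tau^{-\nu/(2^D+\nu)},\;N^{2(1-a)/3}\tau^{-1/3}\big\}.
$$

*For fixed $N$, every $\beta_\ell$ is $\Theta(\tau^{1/3})$ as $\tau\to\infty$.*

**Theorem 2 (Coldness of all layers).** *There is $\varepsilon=\varepsilon(D,d,\gamma,\nu)>0$ such that the solution in Theorem 1 satisfies $1+\beta_\ell\asymp\tau^{2^{D-\ell}/(2^D+\nu)}$ for every $\ell$ and all $1\le\tau\le\varepsilon N^{2+a}$.*

**Definition 1 (General student).** Keep the inputs and teacher of Section 2. Head $(\ell,i)$ has a query $x_{\ell i}\in\mathbb R^m$, which is any measurable function of $h_0$ and the head outputs of earlier layers. It computes $q_{\ell i}=\mathrm{Softmax}((k_{\ell ij}^\top x_{\ell i})_j)$ and outputs $o_{\ell i}=\sum_jq_{\ell ij}\xi_{\ell ij}$. The final output $h_D$ is any measurable function of $h_0$ and all head outputs. Coldness is defined by $\beta_\ell^2=\frac1N\sum_i\mathbb E\|x_{\ell i}\|^2$.

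**Theorem 3 (Lower bound).** *Every general student has $L\ge c\max_\ell\psi_\ell$.*

**Corollary 1 (Other initializations).** *For each $N$, take a general student with $x_{1i}=W_{1i}h_0$ whose loss is $C^1$ in its parameters. Let the $W_{1i}$ follow (3), and let all other parameters follow gradient flow at any nonnegative rates. Suppose that $L(0)$ and $\beta_1(0)$ are bounded uniformly in $N$. If $L(\tau)\le A\tau^{-\alpha}$ for all $N$ and all $\tau\ge1$, then $\alpha\le\nu/(2^D+\nu)$.*

**Corollary 2 (Separate queries and keys).** *In (1), let $W_{\ell i}=K_{\ell i}^\top Q_{\ell i}$ with square factors, each trained as in (3). Start from $K_{\ell i}=\sqrt{\beta_0}\,I$ and $Q_{\ell i}=\sqrt{\beta_0}\,W^*_{\ell i}$, where $\beta_0=\beta_0(D,d,\gamma,\nu)$ is sufficiently large. Then for $\tau\ge1$,*

$$
L(\tau)\asymp\min\{\tau^{-a/(1+a)},\,N^{(1-a)/2}\tau^{-1/2}\}.
$$

### A.2 Aligned student

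Multiplying the keys and queries of each head by $W_{\ell i}^{*\top}$ preserves the input law and the parameter metric. We may therefore take $W^*_{\ell i}=I$.

Let $\hat q=q/\|q\|$, and define the error of a head by $\Delta_{\ell i}=1-\hat q_{\ell ij^*}\in(0,1)$. For the student (1), orthonormality gives

$$
v_0=0,\qquad v_\ell=(1-\gamma)v_{\ell-1}+\frac\gamma N\sum_i\Delta_{\ell i}\in(0,1). \tag{5}
$$

**Lemma 1.** *At $W_{\ell i}=\beta_\ell I$ we have $mN\nabla_{W_{\ell i}}L=(\partial_\ell L)I$, where $\partial_\ell=\partial/\partial\beta_\ell$. The flow from zero is unique and global, keeps this form, and obeys $\dot\beta_\ell=-\partial_\ell L$.*

*Proof.* The map from logits to $\hat q$ has bounded derivatives of every order. On bounded sets of weights, the derivatives of $v_D$ are therefore bounded by polynomials in the keys. On the same sets, $v_D\ge\gamma\Delta_{D1}/N$, and $1/\Delta_{D1}$ is at most exponential in the key norms. Hence $L$ is smooth and the flow is unique. It is global because $\frac1{mN}\sum\|W_{\ell i}(\tau)\|_F^2\le\tau L(0)\le\tau$, by Cauchy–Schwarz.

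The loss is invariant under conjugating all matrices by one orthogonal matrix, and under permuting the heads of a layer. The fixed points of these isometries are exactly $W_{\ell i}=\beta_\ell I$. At such a point the gradient is also fixed, so $\nabla_{W_{\ell i}}L=g_\ell I$. The chain rule gives $\partial_\ell L=mNg_\ell$. ∎

We next describe one head. For $v\in[0,2]$, put $\rho=1-v$ and $\sigma=\sqrt{1-\rho^2}$. Let $u,\zeta$ be independent standard Gaussians in $\mathbb R^d$, condition on $u_1=\max_ju_j$, and set $z=\rho u+\sigma\zeta$. Let $P_{v,\beta}$ be the law of $\Delta=1-\hat q_1$ for $q=\mathrm{Softmax}(\beta z)$.

Each layer has fresh keys. So for the aligned student, given the earlier layers, the errors $\Delta_{\ell i}$ are i.i.d. with law $P_{v_{\ell-1},\beta_\ell}$. In particular, (5) is a Markov chain.

### A.3 Low temperature estimates

Let $\beta\ge0$, $T=1/(1+\beta)$, $\mu=T+\sqrt v$ and $\delta_0=1-(1+e^{-2})^{-1/2}$. Let $\eta\in\{a_1,\dots,a_D,1\}$.

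**Lemma 2.** *Let $\Delta\sim P_{v,\beta}$, with $v\in[0,2]$ in (a) and $v\in[0,1)$ otherwise.*

*(a) $\mathbb P(\Delta\ge\delta_0)\ge c\mu$.*

*(b) $\mathbb E\Delta^\eta\le C\mu$ and $\mathbb E[\Delta^{\eta-1}|\partial_\beta\Delta|]\le CT^2$.*

*Now let $f\in C^1(0,1]$ satisfy $0\le\phi_-\le f'(\delta)\le\phi_+\delta^{\eta-1}$.*

*(c) For $v>0$, $\;c\phi_-\min(\beta,v^{-1/2})\le\partial_v\mathbb Ef(\Delta)\le C\phi_+v^{-1/2}$.*

*(d) $-\partial_\beta\mathbb Ef(\Delta)\ge c\phi_-T^2-C\phi_+v$.*

*Proof.* For $j\ge2$, let $Z_j=z_1-z_j$. Define

$$
Z=\min_jZ_j,\quad S=\sum_je^{-2\beta Z_j},\quad \omega_j=e^{-2\beta Z_j}(1+S)^{-3/2},\quad\omega=\sum_j\omega_j.
$$

Then

$$
\Delta=1-(1+S)^{-1/2},\qquad\partial_{Z_j}\Delta=-\beta\omega_j,\qquad\partial_\beta\Delta=-\sum_jZ_j\omega_j. \tag{6}
$$

If $Z\ge0$, then $\Delta\asymp\omega\asymp e^{-2\beta Z}$. If $Z<0$, then $\Delta\asymp1$ and $\omega\asymp e^{-\beta|Z|}$. Consequently

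$$
\omega\ge ce^{-2\beta|Z|},\qquad\Delta^{\eta-1}\omega\le Ce^{-\eta\beta|Z|}. \tag{7}
$$

The conditioning event has probability $1/d$, so $Z$ has density at most $C$. The teacher's gap $G=u_1-\max_{j\ge2}u_j$ has a bounded, continuous, positive density on $[0,\infty)$. For $v\le1$ we have $\sqrt v\le\sigma\le\sqrt{2v}$ and $|Z-\rho G|\le2\sigma\|\zeta\|_\infty$. For $v\le1/2$, the event $Z<0$ thus requires $G\le4\sigma\|\zeta\|_\infty$. This gives

$$
\mathbb P(Z<0)\le C\sqrt v,\qquad\mathbb E[|Z|;Z<0]\le Cv. \tag{8}
$$

Both bounds are trivial for $v>1/2$.

(a) If $Z\le T$, then $S\ge e^{-2}$ and $\Delta\ge\delta_0$. Let $v\le1$. On the event that $\zeta_1\le-1$ and all other $\zeta_j\ge0$, we have $Z\le G-\sqrt v$. Hence $\mathbb P(Z\le T)\ge c\,\mathbb P(G\le\mu)\ge c\mu$. If $v>1$, then $\rho<0$ and $\mathbb P(Z_2\le0)\ge1/2$.

(b) The first bound follows from (8) and $\mathbb E[e^{-2\eta\beta Z};Z\ge0]\le CT$. For the second, $\omega_j\le\omega e^{-2\beta(Z_j-Z)}$ implies $|\partial_\beta\Delta|\le\omega(|Z|+d/\beta)$. For $\beta\ge1$, integrate using (7) and the bounded density of $Z$. For $\beta<1$, use $|\partial_\beta\Delta|\le\omega\max_j|Z_j|$ instead.

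(c) Remove the conditioning, and let $U=(u_1-u_j)_{j\ge2}$ and $\mathbf Z=(Z_j)_{j\ge2}$. Both vectors have covariance $\Gamma=I+\mathbf 1\mathbf 1^\top$, and their cross-covariance is $\rho\Gamma$. Gaussian interpolation (Price, 1958) states that, for $C^1$ functions $F,\chi$ with bounded gradients,

$$
\partial_\rho\mathbb E[F(U)\chi(\mathbf Z)]=\sum_{j,k}\Gamma_{jk}\,\mathbb E[\partial_jF(U)\,\partial_k\chi(\mathbf Z)].
$$

Take $\chi=f\circ\Delta$, whose gradient is bounded by (7). Let $F$ approach the indicator of the positive orthant by mollification. The limit is valid because $\mathbb E[\partial_k\chi(\mathbf Z)\mid U]$ is bounded and continuous in $(U,\rho)$. In the limit, $\partial_jF$ becomes surface measure on the face $U_j=0$.

All terms have the same sign, the faces are exchangeable, and $\Gamma_{jk}\in\{1,2\}$. We therefore obtain a continuous derivative with

$$
\partial_v\mathbb Ef(\Delta)\asymp\beta\,\mathbb E\big[f'(\Delta)\,\omega\;\big|\;u_1=u_2=\max_ju_j\big].
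$$

Under this conditioning, $Z/\sigma=\zeta_1+Y$, where $Y$ is independent of $\zeta_1$ and $|Y|\le\max_{j\ge2}|\zeta_j|$. The density of $Z/\sigma$ is thus at most $C$ everywhere and at least $c$ on $[-1,1]$. By (7), the right side lies between $c\phi_-\min(\beta,1/\sigma)$ and $C\phi_+/\sigma$.

(d) By (6), $-\partial_\beta\mathbb Ef(\Delta)\ge\mathbb E[f'(\Delta)Z\omega]$. By (7) and (8), the event $Z<0$ contributes at least $-C\phi_+v$.

Suppose $\sqrt v\le T/20$. The event $\{T/2\le G\le T,\ \|\zeta\|_\infty\le1\}$ has probability at least $cT$ and implies $T/4\le Z\le2T$. It contributes at least $c\phi_-T^2$. If instead $\sqrt v>T/20$, then $\phi_-T^2\le400\phi_+v$, and we simply enlarge $C$. ∎

### A.4 Lower bound for general students

*Proof of Theorem 3.* Let $\mathcal F_\ell$ be generated by $h_0$, all values, and the keys of layers up to $\ell$. Put $\hat x=x/\|x\|$, with $\hat x=h_0$ if $x=0$. Given $\mathcal F_{\ell-1}$, the errors $\Delta_{\ell i}$ are independent. Their laws are $P_{v,\beta}$ with $v=\frac12\|\hat x_{\ell i}-h^*_{\ell-1}\|^2$ and $\beta=\|x_{\ell i}\|$. Write $w_\ell=\frac1N\sum_i\Delta_{\ell i}$.

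We use a consequence of the Paley–Zygmund inequality. A sum $X$ of independent Bernoulli variables with $\mathbb EX\ge\lambda>0$ satisfies

$$
\mathbb P\big(X\ge\max(1,\lambda/2)\big)\ge\tfrac18\min(1,\lambda). \tag{9}
$$

*Step 1: a layer creates an error.* Fix $\ell$ with $\beta_\ell<\infty$, and put $s=T_\ell+1/N$. With probability at least $1/2$, $\frac1N\sum_i\|x_{\ell i}\|\le2\beta_\ell$. On this event, Jensen's inequality gives $\sum_i(1+\|x_{\ell i}\|)^{-1}\ge NT_\ell/2$. Apply Lemma 2(a) and (9) to the number of heads with $\Delta_{\ell i}\ge\delta_0$. The result is

$$
\mathbb P(w_\ell\ge cs)\ge c\min(1,NT_\ell)\ge cT_\ell/s. \tag{10}
$$

*Step 2: the error cannot be repaired.* Fix a layer $k$, and let $\Xi_{ki}$ be the $m\times d$ matrix of values of head $i$. Define a reflection of the input by

$$
\Xi_{ki}\mapsto\Xi_{ki}\,(2\hat q_{ki}\hat q_{ki}^\top-I)\qquad(i=1,\dots,N).
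$$

The orthogonal matrices on the right are determined by $h_0$, the keys, and the values of earlier layers. Given these, the remaining values form a uniform orthonormal family in a fixed subspace. The reflection therefore preserves the input law.

The reflection fixes every $o_{ki}=\Xi_{ki}q_{ki}$, all earlier head outputs, the teacher's choices at layer $k$, and $w_k$. It thus fixes the student's next queries, or its final output if $k=D$.

However, it moves the value selected by teacher head $i$ a distance $2(1-\hat q_{kij^*}^2)^{1/2}\ge2\sqrt{\Delta_{ki}}$. These displacements are orthogonal, so $h_k^*$ moves by at least $2\sqrt{\gamma w_k}$. Any vector that is the same on both paired inputs is therefore at distance at least $\sqrt{\gamma w_k}$ from $h_k^*$ on at least one of them.

*Step 3: the next layer amplifies it.* Let $k<D$. Let $A\in\mathcal F_k$ be the event that $w_k\ge t$ and that at least $N/2$ heads have $\|\hat x_{k+1,i}-h_k^*\|^2\ge\gamma t$. By Step 2, $\mathbb P(A)\ge\frac12\mathbb P(w_k\ge t)$. On $A$, Lemma 2(a) lets us apply (9) with $\lambda=cN\sqrt t$. Hence

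$$
\mathbb P(w_{k+1}\ge c\sqrt t)\ge c\min(1,N\sqrt t)\,\mathbb P(w_k\ge t).
$$

Iterate this from (10). Since $s\ge1/N$, every factor $\min(1,N\sqrt t)$ is bounded below. We obtain $\mathbb P(w_D\ge cs^{2^{\ell-D}})\ge cT_\ell/s$. Step 2 with $k=D$ gives the same bound for $v_D$, with new constants. Thus $L\ge cT_\ell s^{a_\ell-1}=c\psi_\ell$. ∎

### A.5 Loss landscape

We return to the aligned student, with all $\beta_\ell\ge0$. Let $V_\ell(v)$ be the expectation of $v_D^\nu$ when the chain (5) is started from $v_\ell=v$. To isolate one head of layer $\ell$, take $\Delta_2,\dots,\Delta_N$ i.i.d. from $P_{v,\beta_\ell}$ and define

$$
R=(1-\gamma)v+\frac\gamma N\sum_{i\ge2}\Delta_i,\qquad f_{\ell,v}(\delta)=N\,\mathbb EV_\ell(R+\gamma\delta/N).
$$

**Lemma 3.** *For $1\le\ell\le D$, the function $V_\ell$ is $C^1$ on $(0,1)$, with $0<V_\ell'(v)\le Cv^{a_\ell-1}$. For $v\in[0,1)$, $\delta\in(0,1]$ and $\mu=T_\ell+\sqrt v$, the following hold.*

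*(a) $0<f'_{\ell,v}(\delta)\le\|V'_\ell(R+\gamma\delta/N)\|_{L^2}\le C(\mu+1/N)^{a_\ell-1}\delta^{a_\ell-1}$.*

*(b) Let $\Lambda\ge1$ and $s\in[1/N,2]$. If $v\le\Lambda s^2$ and $T_k\le\Lambda s^{2^{\ell-k}}$ for all $k\ge\ell$, then $f'_{\ell,v}(\delta)\ge c_\Lambda s^{a_\ell-1}$.*

*Proof.* We use downward induction, starting from $V_D(v)=v^\nu$. Assume the first assertion for $V_\ell$. Then $f'_{\ell,v}(\delta)=\gamma\,\mathbb EV'_\ell(R+\gamma\delta/N)$.

Let $X\sim\mathrm{Bin}(N-1,p)$ count the indices $i\ge2$ with $\Delta_i\ge\delta_0$. Then $p\ge c\mu$ and $R+\gamma\delta/N\ge\gamma\delta_0\delta(X+1)/N$. The binomial formula gives

$$
\mathbb E(X+1)^{-2}\le2\,\mathbb E\frac1{(X+1)(X+2)}\le\frac2{(Np)^2}. \tag{11}
$$

Together with $X\ge0$, this yields $\mathbb E[(N/(X+1))^2]\le C(\mu+1/N)^{-2}$. Jensen's inequality now proves (a).

In $V_{\ell-1}(v)$, the variable $v$ enters through the skip connection and through the laws of the $N$ heads. Treat these as $N+1$ separate variables. For $0<v<1$, the argument of $V_\ell$ stays locally in a compact subset of $(0,1)$. The formula in the proof of Lemma 2(c) then shows that all partial derivatives are continuous. By the chain rule,

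$$
V'_{\ell-1}(v)=(1-\gamma)\,\mathbb E[V'_\ell(v_\ell)\mid v_{\ell-1}=v]+\partial_{v'}\mathbb E_{P_{v',\beta_\ell}}f_{\ell,v}(\Delta)\big|_{v'=v}. \tag{12}
$$

The first term is positive and at most $Cv^{a_\ell-1}$. By (a) and Lemma 2(c), the second lies between $0$ and $C\mu^{a_\ell-1}v^{-1/2}\le Cv^{a_\ell/2-1}$. Since $a_{\ell-1}=a_\ell/2$, this closes the induction.

For (b), we run a second downward induction, for all $\Lambda$ at once, with this auxiliary claim:

$(*)_\ell$: if $s\in[1/N,2]$, $0<v\le\Lambda s$ and $T_k\le\Lambda s^{2^{\ell-k}}$ for all $k>\ell$, then $V'_\ell(v)\ge c_\Lambda s^{a_\ell-1}$.

The claim is immediate for $\ell=D$. Under the hypotheses of (b), Lemma 2(b) gives $\mathbb ER+1/N\le C_\Lambda s$. By Markov's inequality, $R+\gamma\delta/N\le2C_\Lambda s$ with probability at least $1/2$. So $(*)_\ell$ implies (b) at layer $\ell$.

The hypotheses of $(*)_{\ell-1}$ are those of (b) with $\sqrt s$ in place of $s$. Under them, $f'_{\ell,v}\ge\phi_-:=c_\Lambda s^{(a_\ell-1)/2}$. The first term of (12) equals $\frac{1-\gamma}\gamma\mathbb Ef'_{\ell,v}(\Delta)$. Using Lemma 2(c) for the second term,

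$$
V'_{\ell-1}(v)\ge c\phi_-\big(1+\min(\beta_\ell,v^{-1/2})\big)\ge c\phi_-/\mu\ge c_\Lambda s^{a_\ell/2-1}.
$$

This is $(*)_{\ell-1}$. ∎

Differentiating the $N$ heads of layer $\ell$ in $\beta_\ell$ gives

$$
\partial_\ell L=\mathbb EJ_\ell(v_{\ell-1}),\qquad J_\ell(v)=\mathbb E_{P_{v,\beta_\ell}}\big[f'_{\ell,v}(\Delta)\,\partial_\beta\Delta\big]. \tag{13}
$$

Differentiation under the expectation is justified by $V'_\ell(v_\ell)\le C(\Delta_{\ell i}/N)^{a_\ell-1}$ and (7). Lemmas 2(b) and 3(a) give

$$
|J_\ell(v)|\le CT_\ell^2(T_\ell+1/N)^{a_\ell-1}=CT_\ell\psi_\ell. \tag{14}
$$

We also record two direct consequences of the definition of $\psi_k$:

$$
\psi_k\le T_k^{a_k},\qquad\text{and}\qquad T_k^{a_k}\le2\psi_k\ \text{ if }\ T_k\ge1/N. \tag{15}
$$

**Proposition 4.** *For every $\beta\in[0,\infty)^D$:*

*(i) $L\asymp\max_\ell\psi_\ell$.*

*(ii) $|\partial_\ell L|\le CT_\ell\psi_\ell$ for every $\ell$.*

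*(iii) $-\partial_\ell L\ge cT_\ell L$ for at least one $\ell$.*

*(iv) $\partial_\ell L<0$ whenever $\beta_\ell=0$.*

*Proof.* (i) The lower bound is Theorem 3. For the upper bound, condition on $v_{\ell-1}=v$ and use Lemma 2(b). The expectation of $(\frac1N\sum_i\Delta_{\ell i})^{a_\ell}$ is at most $C\mu^{a_\ell}$ by Jensen's inequality. It is also at most $CN^{1-a_\ell}\mu$ by subadditivity. It is therefore at most

$$
C\mu(\mu+1/N)^{a_\ell-1}\le C(\psi_\ell+v^{a_\ell/2}).
$$

Induction in (5) gives

$$
\mathbb Ev_\ell^{a_\ell}\le C\sum_{k\le\ell}\psi_k, \tag{16}
$$

and the case $\ell=D$ is the claim.

(ii) This follows from (13) and (14).

(iii) First suppose that $\max_k\psi_k\le\Lambda\psi_\ell$, and put $s=T_\ell+1/N$. By (15), $T_k\le C_\Lambda s^{2^{\ell-k}}$ for all $k\ge\ell$. For $v\le T_\ell^2$, apply Lemma 2(d) with both bounds of Lemma 3. For $v>T_\ell^2$, use (14). In either case,

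$$
-J_\ell(v)\ge T_\ell\psi_\ell\big(c_\Lambda-C\min(1,v/T_\ell^2)\big),
$$

where $c_\Lambda\le1$ and $C$ does not depend on $\Lambda$. Moreover,

$$
\min(1,v/T_\ell^2)\le v^{a_\ell/2}/T_\ell^{a_\ell}\le v^{a_\ell/2}/\psi_\ell.
$$

Taking expectations and using (16),

$$
-\partial_\ell L\ge T_\ell\Big(c_\Lambda\psi_\ell-C\sum_{k<\ell}\psi_k\Big). \tag{17}
$$

Now start with an index $\ell$ that maximizes $\psi_\ell$, and with $\Lambda=1$. If the bracket in (17) is at least $c_\Lambda\psi_\ell/2$, stop. Otherwise some $k<\ell$ has $\psi_k\ge c_\Lambda\psi_\ell/(2CD)$. Replace $\ell$ by $k$ and $\Lambda$ by $2CD\Lambda/c_\Lambda$, and repeat.

The procedure stops at $\ell=1$ at the latest. It uses at most $D$ values of $\Lambda$, all independent of $N$ and $\beta$. At the final index, $-\partial_\ell L\ge cT_\ell\max_k\psi_k$, and (i) completes the proof.

(iv) At $\beta_\ell=0$, equation (6) gives

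$$
-J_\ell(v)=f'_{\ell,v}(1-d^{-1/2})\,d^{-3/2}(1-v)\sum_{j\ge2}\mathbb E(u_1-u_j)>0.\qquad∎
$$

### A.6 Gradient flow

*Proof of Theorem 1.* Lemma 1 gives existence and alignment, and Proposition 4(iv) keeps every $\beta_\ell$ nonnegative. Put $b_\ell=1+\beta_\ell$ and $\Psi(b)=\min(b^{-a},N^{1-a}/b)$. Then

$$
\psi_\ell\le2\Psi(b_\ell),\qquad\psi_1\ge\tfrac12\Psi(b_1),\qquad\Psi(B(\tau))=B(\tau)^2/\tau.
$$

By Proposition 4(ii), $\dot b_\ell\le C\Psi(b_\ell)/b_\ell$. Integration gives both $b_\ell(t)^{2+a}\le1+Ct$ and $b_\ell(t)^3\le1+CN^{1-a}t$. So for $\tau\ge1$,

$$
b_\ell(t)\le CB(\tau)\qquad\text{for all }\ell\text{ and all }t\le\tau. \tag{18}
$$

Proposition 4(i) now gives $L(\tau)\ge c\Psi(b_1)\ge cB(\tau)^2/\tau$.

For the upper bound, Proposition 4(iii) and (18) show that on $[0,\tau]$,

$$
\frac{\mathrm d}{\mathrm dt}\frac1L=\frac{\sum_\ell(\partial_\ell L)^2}{L^2}\ge\frac c{B(\tau)^2}.
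$$

Hence $L(\tau)\le CB(\tau)^2/\tau$. The quantity $B^2/\tau$ is the minimum stated in the theorem.

The resulting inequality $\Psi(b_1)\le C\Psi(B)$ forces $b_1\ge cB$, because $b^a\Psi(b)$ is nonincreasing. Finally, $\psi_\ell\ge T_\ell/2$ gives $b_\ell\ge c/L$. Together with (18), this proves the statement for fixed $N$. ∎

*Proof of Corollary 1.* By lowering $\alpha$ if necessary, it suffices to treat $\alpha<1$. Here $\beta_1^2=\frac1{mN}\sum_i\|W_{1i}\|_F^2$, so $\dot\beta_1^2\le-\dot L$ almost everywhere. Thus $\beta_1(1)$ is bounded, and $|\beta_1(t')-\beta_1(t)|\le\sqrt{tL(t)}$ for $t\le t'\le2t$. Summing over dyadic intervals gives $\beta_1=O(\tau^{(1-\alpha)/2})$, uniformly in $N$.

For each $\tau$, take $N$ large and apply Theorem 3. This yields $\tau^{-a(1-\alpha)/2}=O(\tau^{-\alpha})$. Hence $\alpha\le a/(2+a)=\nu/(2^D+\nu)$. ∎

*Proof of Corollary 2.* By the gradient formula in Lemma 1, the flow is $K_{\ell i}=Q_{\ell i}=\sqrt{\beta_\ell}\,I$ with $\dot\beta_\ell=-2\beta_\ell\partial_\ell L$. Proposition 4(i) gives $\psi_\ell\le CL(0)\le C\beta_0^{-a}$ at all times. Since $\beta_\ell\le1$ would imply $\psi_\ell\ge1/4$, a large $\beta_0$ keeps every $\beta_\ell$ above $1$.

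Proposition 4(ii) gives $\dot b_\ell\le C\Psi(b_\ell)$. On $[0,\tau]$ we therefore have $b_\ell\le C\tilde B$, where $\tilde B=\min\{\tau^{1/(1+a)},(N^{1-a}\tau)^{1/2}\}$. Part (i) gives $L\ge c\Psi(\tilde B)=c\tilde B/\tau$. Part (iii) gives

$$
-\dot L=2\sum_\ell\beta_\ell(\partial_\ell L)^2\ge cL^2/\tilde B,
$$

so $L\le C\tilde B/\tau$. ∎

### A.7 Coldness of later layers

It remains to show that a layer with an uncertain input stops cooling.

**Lemma 5.** *Let $0<v<1$ and $\beta=\beta_\ell\ge1$, with $T$ and $\mu$ as in A.3.*

*(a) There is a constant $\kappa_0$ such that $\mathbb E\,\partial_\beta\Delta\ge cT^2$ whenever $\beta\sqrt v\ge\kappa_0$.*

*(b) $|f'_{\ell,v}(\delta)-f'_{\ell,v}(1)|\le C(NT)^{-1/4}\mu^{a_\ell-1}\delta^{a_\ell-1}$ for $\delta\in(0,1]$.*

*Proof.* Let $\varphi$ be the standard normal density. By Bayes' rule, $z$ has density $d\,\Pi(z)\prod_j\varphi(z_j)$. Here $\Pi(z)$ is the probability that the first coordinate of $\rho z+\sigma\zeta'$ is largest, for a standard Gaussian $\zeta'$. The function $\Pi$ is $(1/\sigma)$-Lipschitz in $z_1$. It is at least $1/d$ when $z_1\ge z_+:=\max_{j\ge2}z_j$.

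Write $z'=(z_j)_{j\ge2}$ and

$$
M=\frac1{2\beta}\ln\sum_{j\ge2}e^{2\beta z_j},\qquad y=\beta(z_1-M).
$$

Then $0\le M-z_+\le(\ln d)/(2\beta)$. We have $S=e^{-2y}$, so $\Delta$ and $\omega=e^{-2y}(1+e^{-2y})^{-3/2}$ are functions of $y$ alone.

(a) Let $H\in[0,\ln d]$ be the entropy of $\mathrm{Softmax}(2\beta z')$. Equation (6) becomes $\beta\,\partial_\beta\Delta=-\omega(y)(y+H/2)$. Substituting $z_1=M+y/\beta$,

$$
\beta^2\,\mathbb E\,\partial_\beta\Delta=-d\,\mathbb E_{z'}\int\omega(y)\Big(y+\frac H2\Big)\varphi\Big(M+\frac y\beta\Big)\Pi\Big(M+\frac y\beta,z'\Big)\mathrm dy,
$$

where $z'$ is now standard Gaussian. Replacing $M+y/\beta$ by $z_+$ changes this by at most $C/(\beta\sigma)$. Dropping $H$ changes it by at most $C\,\mathbb E_{z'}H$, which does not depend on $v$ and tends to zero as $\beta\to\infty$. What remains is

$$
-d\,\mathbb E_{z'}[\varphi(z_+)\Pi(z_+,z')]\int y\,\omega(y)\,\mathrm dy.
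$$

The expectation is at least $c$. The integral is negative because $\omega(-y)=e^y\omega(y)$. Since $\beta\ge\beta\sigma\ge\kappa_0$, a large $\kappa_0$ proves (a).

(b) For $y\in[0,1]$ we have $\Pi\ge1/d$, so the density of $y$ there is at least $c/\beta$. Hence $P_{v,\beta}$ is a mixture that gives weight $cT$ to the uniform law on a fixed interval.

Condition on the mixture labels of $\Delta_2,\dots,\Delta_N$ and on the draws from the other component. Their sum is then a translate of a sum of $X\sim\mathrm{Bin}(N-1,cT)$ independent uniform variables. For $X\ge1$, this sum has a unimodal density bounded by $C/\sqrt X$. A shift of at most $1$ therefore changes its law by at most $C(X+1)^{-1/2}$ in total variation.

By (11), $R+\gamma\delta/N$ and $R+\gamma/N$ can thus be coupled to differ with probability at most $C(NT)^{-1/2}$. Cauchy–Schwarz and Lemma 3(a) give (b). ∎

*Proof of Theorem 2.* Let $1\le\tau\le\varepsilon N^{2+a}$, with $\varepsilon\le1$ to be chosen. Put $s_k=B(\tau)^{-2^{1-k}}$. We must show that $T_k\asymp s_k$. Note that

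$$
s_{k-1}=s_k^2,\qquad s_k^{a_k}=B^{-a}\asymp L,\qquad Ns_k\ge\varepsilon^{-1/3}.
$$

Theorem 1 gives $T_1\asymp s_1$. Proposition 4(i) and (15) give $T_k\le Cs_k$ for all $k$. It remains to bound $T_\ell$ from below for $\ell\ge2$.

*The size of the incoming error.* Lemma 2(b) gives $\mathbb Ev_k\le C(T_k+\sqrt{\mathbb Ev_{k-1}})$, so $\mathbb Ev_k\le Cs_k$ by induction.

Conversely, suppose that $T_k+\sqrt{v_{k-1}}\ge cs_k$, which holds for $k=1$. By Lemma 2(a) and Chebyshev's inequality, $v_k\ge c's_k$ except with conditional probability $C/(Ns_k)$. This supplies the same hypothesis for layer $k+1$.

Write $s=s_\ell$. We obtain constants $c_1,C_1$, independent of $\varepsilon$, with

$$
\mathbb P(v_{\ell-1}<c_1s^2)\le C\varepsilon^{1/3},\qquad\mathbb P(v_{\ell-1}>C_1s^2)\le\tfrac14. \tag{19}
$$

*A barrier for the coldness.* Fix $\kappa>2$ with $\kappa\sqrt{c_1}\ge2\kappa_0$. At $\tau=1$ we have $b_\ell s_\ell\le2$, by the norm bound in the proof of Lemma 1. Suppose that $b_\ell s_\ell$ first reaches $\kappa$ at some time in our range. Since $s_\ell$ decreases, we must have $\dot b_\ell>0$ at that time, that is, $\partial_\ell L<0$. We derive the opposite inequality.

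At that time $T_\ell=s/\kappa$ and $NT_\ell\ge\varepsilon^{-1/3}/\kappa$. For $v<c_1s^2$, the bound (14) gives $|J_\ell(v)|\le C\kappa T_\ell^2s^{a_\ell-1}$.

For $v\ge c_1s^2$ we have $\beta_\ell\sqrt v\ge\kappa_0$. Split $f'_{\ell,v}(\Delta)$ into $f'_{\ell,v}(1)$ and a remainder. Lemmas 5 and 2(b) give

$$
J_\ell(v)\ge T_\ell^2\big(c\,f'_{\ell,v}(1)-C\kappa^{1/4}\varepsilon^{1/12}s^{a_\ell-1}\big).
$$

Here $f'_{\ell,v}(1)$ is always positive. By Lemma 3(b), it is at least $cs^{a_\ell-1}$ when $v\le C_1s^2$. Combining these bounds with (13) and (19),

$$
\partial_\ell L\ge T_\ell^2s^{a_\ell-1}\big(c-C\kappa^{1/4}\varepsilon^{1/12}-C\kappa\varepsilon^{1/3}\big).
$$

This is positive for small $\varepsilon$, a contradiction. Hence $T_\ell\ge s_\ell/\kappa$ throughout the range. Since $1/s_\ell=\tau^{2^{D-\ell}/(2^D+\nu)}$, the theorem follows. ∎
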